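\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oc}{\overline{c}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{A Short Solution of the Dividend, Reinsurance, and Capital Injection Problem for Two Collaborating Business Lines with Bounded Dividend Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a control problem of Boonen, Dela Vega, and Zou (2025), in which two business lines with diffusion risks pay dividends at bounded rates, buy cheap proportional reinsurance, and exchange capital at no cost. We solve the problem through one separable first-order equation for the risk tolerance of the value function. The proof needs no smooth-fit system and no division into scenarios. It also shows that two of the three main theorems of that paper are not correct as stated. For positive dividend weights, we prove that their formulas, once some misprints and two thresholds are corrected, solve the problem in which the two retained proportions are held in a fixed ratio. We then determine exactly when these formulas solve the original problem.
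\end{abstract}

\section{Introduction}
\label{sec:intro}

Since \citet{definetti1957}, a standard way to value an insurer has been to maximize the expected discounted dividends that it pays before ruin. When the reserve is a Brownian motion with drift and the dividend rate is bounded, the best policy pays at the maximum rate above a threshold \citep{jeanblanc1995,asmussen1997}. \citet{hojgaard1999} add proportional reinsurance to this model. Two businesses that can rescue each other are studied in \citet{albrecher2017} and \citet{gu2018}.

\citet{bdz}, henceforth BDZ, combine these features. Their main result consists of three theorems (numbered 3.2, 3.4, and 3.6; we refer to the version of August 2025), one for each position of a reinsurance threshold $w_0$ relative to two dividend thresholds $u_1\le u_2$. In each scenario, they solve the Hamilton--Jacobi--Bellman (HJB) equation interval by interval and paste the pieces together. For the first scenario alone, ten lemmas are used to find the retentions, order the thresholds, and locate an implicit constant. We know of no other solution of this problem.

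Our unknown is instead the \emph{risk tolerance} $R=-g'/g''$ of the value function $g$. The closest precedent is \citet{choulli2004}. For one business line, they derive a first-order equation for a multiple of $R$ where the risk constraint is slack, and they show that $R$ is constant above the dividend threshold. Where the constraint binds, they return to second-order equations and smooth fit. A related change of variables appears in \citet{hojgaard1999}. Our simplification is to absorb the constraints into the value $h$ of a static mean--variance problem, which goes back to \citet{definetti1940} and \citet{markowitz1956}. Since $h$ is continuously differentiable, one equation for $R$ holds across all the reinsurance regimes.

Some parts of the result of BDZ cannot be proved, because they are false. Their Lemma 5.1 asserts that the retention of one line freezes once the other line retains all of its risk, whereas in general it keeps growing. The latter behavior has already been found in two neighboring models. \citet{bd2025} obtain it for excess-of-loss reinsurance with independent lines, again treating bounded dividend rates in three scenarios. \citet{bdg2026} obtain it for proportional reinsurance with unbounded rates and model uncertainty; they use a first-order equation where exactly one constraint binds, and also present a characterization common to all of their cases. The problem considered here differs from both.

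The contributions of this paper are the following.
\begin{enumerate}
\item We solve the problem of BDZ for every correlation $\rho\in(-1,1)$, all weights, and all maximum dividend rates, assuming that at least one line has a positive loading (Theorem \ref{thm:main}). Smoothness, concavity, and the order of the thresholds come directly from the construction, and the HJB equation is checked by one differentiation. We include the verification argument and the existence of the optimally controlled process.

\item The same proof applies when the retained proportions are held in the ratio that is optimal at low surplus. For positive weights, evaluating our integrals in that case gives the three scenarios and the closed forms of BDZ (Theorem \ref{thm:closed}), with the corrections listed in Remark \ref{rem:bdz}.

\item For positive weights, the two problems have the same value function if and only if the total maximum dividend rate is at most an explicit constant (Proposition \ref{prop:compare}). Thus, Theorem 3.6 of BDZ holds as stated, while their Theorems 3.2 and 3.4 fail in general and are replaced by Theorem \ref{thm:main}.
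\end{enumerate}

Section \ref{sec:model} sets up the problem, and Section \ref{sec:sol} gives the results. Examples follow in Section \ref{sec:num}, proofs in Section \ref{sec:proofs}, and closing comments in Section \ref{sec:conc}. The static problem is solved in Appendix \ref{app:static}.

\section{Model}
\label{sec:model}

Let $B=(B_1,B_2)$ be a planar Brownian motion with its augmented filtration. For $\rho\in(-1,1)$, put $W_1=B_1$ and $W_2=\rho B_1+\sqrt{1-\rho^2}\,B_2$. Line $k\in\{1,2\}$ has volatility $\sigma_k>0$, expected profit rate $\mu_k\ge0$, and maximum dividend rate $\oc_k>0$. We assume that $\mu:=(\mu_1,\mu_2)\neq0$.

An \emph{admissible} strategy $u$ specifies, for each line, a ceded proportion $\theta_k(t)\in[0,1]$, a dividend rate $C_k(t)\in[0,\oc_k]$, and the cumulative capital $L_k(t)$ received from the other line. The processes $\theta_k$ and $C_k$ are progressively measurable, and $L_k$ is adapted, nondecreasing, and right continuous, with $L_k(0-)=0$. In terms of the \emph{retentions} $q_k:=1-\theta_k$, the surplus of Line $k$ satisfies
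\begin{equation}\label{eq:Xk}
\dd X_k=(\mu_kq_k-C_k)\,\dd t-\sigma_kq_k\,\dd W_k+\dd L_k-\dd L_{3-k},\qquad X_k(0-)=x_k\ge0 .
\end{equation}
Ruin occurs at $\tau:=\inf\{t>0:\min(X_1(t),X_2(t))<0\}$. Given a discount rate $\beta>0$ and a weight $a\in[0,1]$, the problem is
\begin{equation}\label{eq:V}
V(x_1,x_2):=\sup_uJ(u),\qquad J(u):=\Eb\int_0^\tau e^{-\beta t}\big[aC_1(t)+(1-a)C_2(t)\big]\,\dd t .
\end{equation}
We label the lines so that $a\le\frac12$. For a subset $K$ of the square $Q:=[0,1]^2$, let $V^K$ be the value function when $q=(q_1,q_2)$ must stay in $K$. In particular, $V=V^Q$.

Transfers cancel in the aggregate surplus $X:=X_1+X_2$. This is a continuous process that starts at $x:=x_1+x_2$, with drift $\mu\cdot q-C_1-C_2$ and variance rate
\[
v(q):=q^\top\Sigma q,\qquad \Sigma:=\begin{pmatrix}\sigma_1^2&\rho\sigma_1\sigma_2\\ \rho\sigma_1\sigma_2&\sigma_2^2\end{pmatrix}.
\]
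The corresponding HJB equation is
\begin{equation}\label{eq:hjb}
\beta g=\max_{q\in K}\Big\{(\mu\cdot q)\,g'+\tfrac12v(q)\,g''\Big\}+D(g')\quad\text{on }(0,\infty),\qquad g(0)=0,
\end{equation}
where $D(p):=\oc_1(a-p)^++\oc_2(1-a-p)^+$. For $K=Q$, this is equation (2.7) of BDZ for the function $g(x_1+x_2)$, whose two partial derivatives coincide.

\section{Analytical Solutions}
\label{sec:sol}

We first motivate the construction. Suppose that $g$ solves \eqref{eq:hjb} with $g'>0>g''$, and let $R=-g'/g''$. For $r>0$, define
\begin{equation}\label{eq:h}
h(r):=\max_{q\in K}\Big\{\mu\cdot q-\frac{v(q)}{2r}\Big\}\qquad\text{and}\qquad F(r):=\beta r+h(r).
\end{equation}
Then \eqref{eq:hjb} reads $\beta g=g'h(R)+D(g')$. Differentiating and dividing by $g'/R$ removes $g$ and leaves
\begin{equation}\label{eq:ode}
R\,h'(R)\,R'=F(R)-c,
\end{equation}
where $c$ is the total dividend rate, equal in turn to $0$, $\oc_2$, and $\oc_1+\oc_2$. We will take the constant solution of \eqref{eq:ode} for large $x$ and continue it to the left until it reaches zero.

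\subsection{The general solution}

Let $m:=\Sigma^{-1}\mu$, so that $(1-\rho^2)\sigma_k^2m_k=\mu_k-\rho\sigma_k\mu_{3-k}/\sigma_{3-k}$. Choose $\{i,j\}=\{1,2\}$ with $m_i\ge m_j$, and define
\[
(\eta_i,\eta_j):=\begin{cases}(m_i,m_j)&\text{if }m_j>0,\\ (\mu_i/\sigma_i^2,\,0)&\text{if }m_j\le0,\end{cases}
\qquad r_0:=\frac1{\eta_i},\qquad M:=\frac{\mu\cdot\eta}2=\frac{v(\eta)}2,\qquad\gamma_1:=\frac{\beta}{M+\beta}.
\]
Because $\mu\cdot m>0$ and $\mu_1,\mu_2\ge 0$, both $m_i$ and $\eta_i$ are positive. Besides the square $Q$, we consider the segment
\[
S:=\{s\eta:0\le s\le r_0\}\subset Q,
\]
on which the two retentions keep a fixed ratio. From now on, $K$ is either $Q$ or $S$.

\begin{lemma}\label{lem:static}
The maximizer $\hat q(r)$ in \eqref{eq:h} is unique. It equals $r\eta$ for $r\le r_0$. For $r\ge r_0$, it equals $r_0\eta$ if $K=S$, and if $K=Q$ it is given by
\begin{equation}\label{eq:q}
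\hat q_i(r)=1,\qquad \hat q_j(r)=\min\Big\{1,\ \frac{(\mu_jr-\rho\sigma_1\sigma_2)^+}{\sigma_j^2}\Big\}.
\end{equation}
In particular, both components of $\hat q$ are Lipschitz and nondecreasing. Moreover, $h$ is continuously differentiable, $h'>0$, and $h(r)=Mr$ for $r\le r_0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:static}.
\end{proof}

Hence, $F$ is an increasing bijection of $(0,\infty)$. For $a>0$, define $r_2$ and then $r_1\in(F^{-1}(\oc_2),r_2]$ by
\begin{equation}\label{eq:r}
F(r_2)=\oc_1+\oc_2\qquad\text{and}\qquad\int_{r_1}^{r_2}\frac{h'(s)}{F(s)-\oc_2}\,\dd s=\ln\frac{1-a}{a}.
\end{equation}
There is exactly one such $r_1$: the integrand is positive, and the integral diverges at $F^{-1}(\oc_2)$ because $F$ is continuously differentiable and $h'>0$. Next, set
\begin{equation}\label{eq:xi}
\xi(r):=\int_0^r\frac{s\,h'(s)}{F(s)-\oc_2\one_{\{s>r_1\}}}\,\dd s\quad(0\le r\le r_2),\qquad u_1:=\xi(r_1),\qquad u_2:=\xi(r_2).
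\end{equation}
For $a=0$, take instead $r_1=r_2=F^{-1}(\oc_2)$ and $u_2=\infty$, with the same definitions of $\xi$ and $u_1$. Finally, let $R:=\xi^{-1}$ on $[0,\xi(r_2)]$ and $R:=r_2$ on $[\xi(r_2),\infty)$, and put
\begin{equation}\label{eq:g}
p(x):=(1-a)\exp\Big(-\int_{u_1}^x\frac{\dd y}{R(y)}\Big),\qquad g(x):=\int_0^xp(y)\,\dd y .
\end{equation}

\begin{theorem}\label{thm:main}
Let $K\in\{Q,S\}$ and $0\le a\le\frac12$. The following statements hold.
\begin{enumerate}
\item The function $g$ in \eqref{eq:g} is bounded, continuous on $[0,\infty)$, and twice continuously differentiable on $(0,\infty)$, with $g'>0>g''$. It solves \eqref{eq:hjb}, and
\[
V^K(x_1,x_2)=g(x_1+x_2).
\]
Also, $0<u_1\le u_2$, $g'(u_1)=1-a$, and $g'(u_2)=a$ (as a limit if $a=0$).

\item For $x_1+x_2>0$, the feedback controls
\begin{equation}\label{eq:feedback}
\theta_k^*(x)=1-\hat q_k(R(x)),\qquad C_1^*(x)=\oc_1\one_{\{x\ge u_2\}},\qquad C_2^*(x)=\oc_2\one_{\{x\ge u_1\}}
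\end{equation}
determine a unique aggregate surplus process, which stays strictly positive. Each $\theta_k^*$ is nonincreasing in $x$.

\item For $x_1+x_2>0$, the controls \eqref{eq:feedback} and admissible transfers $(L_1,L_2)$ form an optimal strategy if and only if $\tau=\infty$ almost surely. One such rule is that whenever the surplus of a line is zero, it receives half of the surplus of the other line.
\end{enumerate}
\end{theorem}

\begin{remark}
The integrals in \eqref{eq:r} and \eqref{eq:xi} are elementary. Indeed, $(0,\infty)$ splits into at most four intervals on which $\hat q$ is affine. On each of them, $h(r)=A_0+A_1r+A_2/r$ for some constants, so the integrands are rational. The proof also shows that $\beta g=p\,h(R)+D(p)$, which gives $g$ without a further integration.
\end{remark}

\subsection{Closed forms for retentions in a fixed ratio}

In this subsection, $K=S$ and $a>0$. Let $w_0:=\inf\{x:R(x)\ge r_0\}\in(0,\infty]$ be the level at which Line $i$ stops buying reinsurance, and write
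\[
N_3:=2Mr_0,\qquad N_4:=2Mr_0^2,\qquad c^*:=(M+\beta)r_0,\qquad b:=\frac{\oc_2}{M+\beta},\qquad\nu:=\frac1{1-\gamma_1}.
\]
For $n=2,3,4$, let $\gamma_{n-}<0<\gamma_{n+}$ be the roots of $\frac12N_4\gamma^2+(N_3-c)\gamma-\beta=0$ with $c=0$, $\oc_2$, and $\oc_1+\oc_2$, respectively. Define
\begin{align*}
\ell_n(r)&:=\frac1{\gamma_{n+}-\gamma_{n-}}\ln\Big(-\frac{1+\gamma_{n-}r}{1+\gamma_{n+}r}\Big),\qquad r>-1/\gamma_{n-},\\
G(y)&:=\frac{(1-a)\oc_2}\beta+\frac a{\gamma_{3+}-\gamma_{3-}}\Big[\frac{\gamma_{4-}-\gamma_{3-}}{\gamma_{3+}}e^{\gamma_{3+}y}+\frac{\gamma_{3+}-\gamma_{4-}}{\gamma_{3-}}e^{\gamma_{3-}y}\Big],\\
\chi(z)&:=(1-\gamma_1)\big[b+(r_1-b)(1-a)^\nu e^{\nu z}\big]+b\big[z+\ln(1-a)\big].
\end{align*}
When $\oc_2<c^*\le\oc_1+\oc_2$, we also put $d_0:=\ell_3(-1/\gamma_{4-})-\ell_3(r_0)$ and $p_0:=G'(-d_0)$.

\begin{theorem}\label{thm:closed}
Let $K=S$ and $0<a\le\frac12$. Then $r_2=-1/\gamma_{4-}$ if $\oc_1+\oc_2\ge c^*$, and $r_2=(\oc_1+\oc_2)/(M+\beta)$ otherwise. There are three scenarios.
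\begin{enumerate}
\item Suppose that $\oc_2\ge c^*$, or that $\oc_2<c^*\le\oc_1+\oc_2$ and $p_0\ge1-a$. Let $d\ge0$ be the unique solution of $G'(-d)=1-a$. Then $w_0\le u_1\le u_2$, $r_1=-G'(-d)/G''(-d)$, and
\[
w_0=(1-\gamma_1)r_0,\qquad u_1=w_0+\ell_2(r_1),\qquad u_2=u_1+d .
\]
\item Suppose that $\oc_2<c^*\le\oc_1+\oc_2$ and $p_0<1-a$. Then $u_1<w_0\le u_2$, $r_1=b+(r_0-b)\big(\frac{p_0}{1-a}\big)^\nu$, and
\[
u_1=(1-\gamma_1)r_1,\qquad w_0=(1-\gamma_1)r_0+b\ln\frac{1-a}{p_0},\qquad u_2=w_0+d_0 .
\]
\item Suppose that $\oc_1+\oc_2<c^*$. Then $u_1\le u_2<w_0=\infty$, $r_1=b+(r_2-b)\big(\frac a{1-a}\big)^\nu$, and
\[
u_1=(1-\gamma_1)r_1,\qquad u_2=(1-\gamma_1)r_2+b\ln\frac{1-a}a .
\]
\end{enumerate}
In every scenario, with empty ranges omitted,
\begin{equation}\label{eq:pieces}
g(x)=\begin{cases}
g_0\,\big(x/(w_0\wedge u_1)\big)^{\gamma_1}&\text{if }x<w_0\wedge u_1,\\[2pt]
-\lambda\big[\gamma_{2-}e^{\gamma_{2+}(x-w_0)}+\gamma_{2+}e^{\gamma_{2-}(x-w_0)}\big]&\text{if }w_0\le x<u_1,\\[2pt]
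g_0+\int_{u_1}^xe^{-\chi^{-1}(y)}\,\dd y&\text{if }u_1\le x<w_0\wedge u_2,\\[2pt]
G(x-u_2)&\text{if }w_0\vee u_1\le x<u_2,\\[2pt]
\frac{a\oc_1+(1-a)\oc_2}{\beta}-ar_2e^{-(x-u_2)/r_2}&\text{if }x\ge u_2 .
\end{cases}
\end{equation}
In Scenario 1, $\lambda=-\frac{1-a}{\gamma_{2+}\gamma_{2-}}\big[e^{\gamma_{2+}(u_1-w_0)}+e^{\gamma_{2-}(u_1-w_0)}\big]^{-1}$ and $g_0=2\lambda/r_0$; otherwise, $g_0=(1-a)u_1/\gamma_1$.

The optimal ceded proportions are $\theta_k^*=1-\eta_k(R\wedge r_0)$, where $R(x)$ equals $\nu x$, $\chi'(\chi^{-1}(x))$, and $r_2$ on the first, third, and fifth ranges, respectively, and $R\ge r_0$ on the other two. In Scenario 3, both proportions are strictly positive.
\end{theorem}

\begin{remark}\label{rem:bdz}
Scenarios 1--3 are those of Theorems 3.2, 3.4, and 3.6 of BDZ; Section \ref{sub:closed} translates the notation. The formulas agree, with one substantive exception. In Scenario 2, BDZ take $u_2=u_1+d$ and $w_0=u_2-d_0$. This uses $G(\cdot-u_2)$ on $[u_1,w_0]$, where it no longer represents $g$. These two thresholds must be replaced by those above, with the last two pieces of $g$ translated accordingly.

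The other differences are minor. The exponents $\gamma_{3\pm}$ are interchanged in their (3.15) and (3.18), and their Theorem 3.4 should have $C_2^*=\oc_2$ on $[u_1,w_0)$. Their quantity $\psi(\alpha_0)$ is undefined if $\oc_2\ge c^*$, and their root $\alpha_{3-}$ may be an endpoint of the stated interval.
\end{remark}

\subsection{When a fixed ratio is optimal}

Set $c^\sharp:=\infty$ if $\eta_1=\eta_2$ or $\mu_j=0$. Otherwise, set
\[
r^\sharp:=\max\Big\{r_0,\frac{\rho\sigma_1\sigma_2}{\mu_j}\Big\}\qquad\text{and}\qquad c^\sharp:=\beta r^\sharp+N_3-\frac{N_4}{2r^\sharp}.
\]

\begin{proposition}\label{prop:compare}
Let $0<a\le\frac12$. If $\oc_1+\oc_2\le c^\sharp$, then $V=V^S$, and the controls of Theorem \ref{thm:closed} are optimal for \eqref{eq:V}. If $\oc_1+\oc_2>c^\sharp$, then $V>V^S$ for all sufficiently large $x_1+x_2$.
\end{proposition}

\begin{remark}
Assumption 3.1 of BDZ says that $\rho>0$ and $m_1\ge m_2>0$. Under it, $c^\sharp=\infty$ if $m_1=m_2$, and $c^\sharp=c^*$ otherwise. Their Theorem 3.6 is therefore correct. Their Theorems 3.2 and 3.4, amended as in Remark \ref{rem:bdz}, give the value function exactly when $m_1=m_2$ or $\oc_1+\oc_2=c^*$. The source of the discrepancy is the last step of their Appendix B, which rules out a positive multiplier for all $x>w_0$ by testing a strict inequality at $x=w_0$.

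Item 3 of Theorem \ref{thm:main} replaces the seven-region transfer rule in their Theorem 3.8. The amounts transferred do not matter as long as ruin is avoided. However, transfers are also needed in their lowest region, where that rule prescribes none: if Line $i$ starts at zero with a positive retention and is not supported, it is ruined at once.
\end{remark}

\section{Numerical Examples}
\label{sec:num}

We use the parameters of Figures 1--3 in BDZ, namely $\mu=(4,2)$, $(\sigma_1,\sigma_2)=(1.5,1)$, $\rho=0.6$, $\beta=0.5$, and $a=0.3$. Then $\eta=(55/36,\,5/8)$, $r_0=36/55$, and $c^\sharp=c^*=301/110\approx2.74$.

First, let $(\oc_1,\oc_2)=(3,2)$. For $K=Q$ and $r\ge0.95$, formula \eqref{eq:q} gives $\hat q(r)=(1,1)$, so $F(r)=r/2+6-2.525/r$. Solving $F(r_2)=5$ yields $r_2=\sqrt{6.05}-1>0.95$. Thus, at large surplus the insurer buys no reinsurance at all, whereas the strategy of BDZ cedes $13/22$ of the risk of Line 2. Table \ref{tab:one} compares the two solutions; the thresholds in its first row are those reported by BDZ.

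\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
&$w_0$&$u_1$&$u_2$&$r_2$&$\theta_2^*(u_2)$&$g(2)$\\
\midrule
Fixed ratio ($K=S$)&0.58&0.62&1.49&1.97&0.59&4.14\\
Original problem ($K=Q$)&0.58&0.65&1.48&1.46&0&4.29\\
\bottomrule
\end{tabular}
\caption{Rounded values for $(\oc_1,\oc_2)=(3,2)$.}
\label{tab:one}
\end{table}

For $(\oc_1,\oc_2)=(3,1)$ and $K=S$, Scenario 2 gives $(u_1,w_0,u_2)\approx(0.443,0.672,1.043)$. The formulas printed in BDZ give $(0.443,0.677,1.048)$, which illustrates Remark \ref{rem:bdz}. For $(\oc_1,\oc_2)=(1.5,1)$, the two problems have the same solution, and we find $(u_1,u_2)\approx(0.33,0.73)$, as BDZ do.

\section{Proofs of the Main Results}
\label{sec:proofs}

We use no result of BDZ. From stochastic calculus, we need It\^o's formula, Girsanov's theorem, the solvability of equations with Lipschitz coefficients, and the Yamada--Watanabe theorem. The last states that weak existence and pathwise uniqueness imply the existence of a unique strong solution \citep[Chapter 5, Corollary 3.23]{ks1991}.

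\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection*{Solving the HJB equation.}

By Lemma \ref{lem:static}, the integrand in \eqref{eq:xi} equals $1-\gamma_1$ near zero and lies between two positive constants on $(0,r_2]$. So $R$ is well defined, nondecreasing, and Lipschitz, and $0<u_1\le u_2$. Near zero, $R(x)=x/(1-\gamma_1)$, and hence $p$ is a multiple of $x^{\gamma_1-1}$. Near infinity, $p$ decays exponentially. It follows that $g$ is finite, continuous, and bounded, with continuous derivatives $g'=p>0$ and $g''=-p/R<0$ on $(0,\infty)$.

Clearly, $p(u_1)=1-a$. If $a>0$, the substitution $y=\xi(s)$ turns $\int_{u_1}^{u_2}\dd y/R(y)$ into the integral in \eqref{eq:r}, so $p(u_2)=a$. Since $p$ is positive and decreasing, we have, for $a=0$ as well,
\begin{equation}\label{eq:D}
D(p)=(a-p)\,C_1^*+(1-a-p)\,C_2^* .
\end{equation}

Put $c:=C_1^*+C_2^*$. Equation \eqref{eq:ode} holds away from $u_1$ and $u_2$: below $\xi(r_2)$ it is the rule for differentiating $\xi^{-1}$, and above $\xi(r_2)$ both sides vanish. Therefore, away from these two points, the continuous function $\Phi:=p\,h(R)+D(p)$ satisfies
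\[
\Phi'=\frac pR\big[R\,h'(R)R'-h(R)+c\big]=\frac pR\big[F(R)-h(R)\big]=\beta p .
\]
Near zero, $\Phi=MpR$ is a multiple of $x^{\gamma_1}$, so $\Phi(0+)=0$. Thus, $\Phi=\beta g$. Because $g''=-p/R$, this identity is \eqref{eq:hjb}. By Lemma \ref{lem:static} and \eqref{eq:D}, the controls \eqref{eq:feedback} attain the maxima, and each $\theta_k^*$ is nonincreasing.

For later use, note that $\Phi(x)\to D(0)$ as $x\to\infty$. If $a>0$, integrating $p$ over $[x,\infty)$ then gives
\begin{equation}\label{eq:tail}
g(x)=\frac{a\oc_1+(1-a)\oc_2}\beta-ar_2e^{-(x-u_2)/r_2},\qquad x\ge u_2 .
\end{equation}

\subsubsection*{Bounding the value function.}

Take an admissible strategy with retentions in $K$, and let $\varepsilon,T>0$. The process $X$ is nonnegative up to time $\tau$, and $g'$ is bounded on $[\varepsilon,\infty)$. Hence, the stochastic integral in It\^o's formula for $e^{-\beta t}g(X(t)+\varepsilon)$, stopped at $\tau\wedge T$, has mean zero. By \eqref{eq:hjb},
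\begin{equation}\label{eq:ito}
\Eb\int_0^{\tau\wedge T}e^{-\beta t}\big[aC_1+(1-a)C_2\big]\dd t\le g(x+\varepsilon)-\Eb\big[e^{-\beta(\tau\wedge T)}g(X(\tau\wedge T)+\varepsilon)\big].
\end{equation}
Since $g\ge0$, letting $T\to\infty$ and $\varepsilon\downarrow0$ gives $V^K(x_1,x_2)\le g(x)$. This settles the case $x=0$, so assume now that $x>0$.

\subsubsection*{Constructing the optimal surplus.}

Let $\pi:=\hat q\circ R$, and extend $\pi$ and $c$ by zero to $(-\infty,0]$. Under \eqref{eq:feedback}, the aggregate surplus must solve
\begin{equation}\label{eq:sde}
\dd X=\big[\mu\cdot\pi(X)-c(X)\big]\dd t-\Lambda(X)\cdot\dd B,\qquad\Lambda:=\big(\sigma_1\pi_1+\rho\sigma_2\pi_2,\ \sqrt{1-\rho^2}\,\sigma_2\pi_2\big).
\end{equation}
The functions $\pi$ and $\Lambda$ are bounded and Lipschitz, so the equation without $c$ has a solution. Moreover, $c$ vanishes below $u_1$, and $|\Lambda|^2=v(\pi)$ is bounded away from zero on $[u_1,\infty)$. Girsanov's theorem with the bounded kernel $c\Lambda/|\Lambda|^2$, taken to be zero below $u_1$, thus gives a weak solution of \eqref{eq:sde} on each $[0,T]$.

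Since $c$ is nondecreasing, $(y-z)(c(y)-c(z))\ge0$. So for two solutions with the same initial value and Brownian motion, It\^o's formula yields $\Eb|X(t)-\widetilde X(t)|^2\le\text{const}\cdot\int_0^t\Eb|X(s)-\widetilde X(s)|^2\,\dd s$. Gronwall's inequality gives pathwise uniqueness. By the Yamada--Watanabe theorem, \eqref{eq:sde} has a unique strong solution on each $[0,T]$, and hence on $[0,\infty)$.

At $y>0$, both coefficients of \eqref{eq:sde} are bounded in absolute value by a constant times $y$. Until $X$ reaches zero, $\ln X$ therefore has bounded drift and volatility, and it cannot tend to $-\infty$ in finite time. Hence, $X$ stays strictly positive.

\subsubsection*{Attaining the bound.}

Combine \eqref{eq:feedback} with any admissible transfers; these do not affect $X$. By concavity, $yg'(y)\le g(y)$, so $g'\Lambda$ is bounded. As $X>0$ and the maxima in \eqref{eq:hjb} are attained, \eqref{eq:ito} now holds with $\varepsilon=0$ and with equality. Letting $T\to\infty$, we get
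\[
J=g(x)-\Eb\big[e^{-\beta\tau}g(X(\tau))\one_{\{\tau<\infty\}}\big].
\]
Since $g(X(\tau))>0$, we have $J=g(x)$ if and only if $\tau=\infty$ almost surely.

It remains to check the rule in Item 3. Let $Y_k$ be the continuous process obtained from \eqref{eq:Xk} by deleting the transfer terms. After a transfer at time $t$, each line holds $X(t)/2$, so $Y_1$ or $Y_2$ must fall by that amount before the next transfer. On $[0,T]$, almost every path of $X$ has a positive minimum, and the paths of $Y_1$ and $Y_2$ are uniformly continuous. Hence, only finitely many transfers occur in $[0,T]$. The rule is thus admissible and keeps both lines nonnegative forever. It attains $g(x)$, so $V^K(x_1,x_2)=g(x)$. \qed

\subsection{Proof of Theorem \ref{thm:closed}}
\label{sub:closed}

Theorem \ref{thm:main} already gives existence, smoothness, and optimality, so we only have to evaluate \eqref{eq:r}--\eqref{eq:g}. The last piece of \eqref{eq:pieces} is \eqref{eq:tail}. Since $F(r_0)=c^*$, we have $w_0<\infty$ exactly when $\oc_1+\oc_2\ge c^*$, and then $w_0=\xi(r_0)\le u_2$.

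\subsubsection*{The region below $w_0$.}

For $r\le r_0$, we have $h(r)=Mr$ and $F(r)=(M+\beta)r$, which gives $r_2$ in Scenario 3. On $[0,w_0\wedge u_1]$, we get $x=(1-\gamma_1)R$, and $g$ is a multiple of $x^{\gamma_1}$. If $u_1<w_0$, then $g'(u_1)=1-a$ determines $g_0$, and on $[u_1,w_0\wedge u_2]$ we have
\[
-\frac{\dd p}p=\frac{\dd x}R=(1-\gamma_1)\frac{\dd R}{R-b}.
\]
Integrating from $u_1$ yields
\begin{equation}\label{eq:lower}
R-b=(r_1-b)\Big(\frac{1-a}p\Big)^\nu,\qquad x=(1-\gamma_1)R+b\ln\frac{1-a}p .
\end{equation}
That is, $x=\chi(-\ln p)$ and $R=\chi'(-\ln p)$, which gives the third piece. Setting $(x,R,p)=(u_2,r_2,a)$ in \eqref{eq:lower} proves the formulas of Scenario 3. In that scenario, $\theta_k^*>0$ because $R\le r_2<r_0$.

\subsubsection*{The region above $w_0$.}

Let $\oc_1+\oc_2\ge c^*$. For $r\ge r_0$, we have $h(r)=N_3-N_4/(2r)$. With $c$ the rate that defines $\gamma_{n\pm}$, Vieta's formulas give
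\begin{equation}\label{eq:factor}
\beta r+N_3-\frac{N_4}{2r}-c=-\frac{N_4}{2r}(1+\gamma_{n+}r)(1+\gamma_{n-}r),\qquad r>0.
\end{equation}
The left-hand side increases in $r$ and vanishes at $-1/\gamma_{n-}$. Hence, $r_2=-1/\gamma_{4-}$ and $\gamma_{3-}<\gamma_{4-}$, and $r_0>-1/\gamma_{3-}$ exactly when $\oc_2<c^*$. Next,
\[
\ell_n'(r)=-\frac1{(1+\gamma_{n+}r)(1+\gamma_{n-}r)}>0 .
\]
So \eqref{eq:factor} shows that $\xi'=\ell_2'$ on $(r_0,r_1)$ and $\xi'=\ell_3'$ on $(r_0\vee r_1,r_2)$. Also, $\ell_2(r_0)=0$, because $\gamma_{2+}+\gamma_{2-}=-2/r_0$.

On $[w_0,\infty)$, equation \eqref{eq:hjb} reads $\frac12N_4g''+N_3g'+D(g')=\beta g$. On $[w_0\vee u_1,u_2]$, this is a linear equation that $G(\cdot-u_2)$ also solves. Both solutions have first derivative $a$ and second derivative $a\gamma_{4-}$ at $u_2$, and hence also the same value there, so they coincide. If $w_0\le u_1$, then $g''(w_0)/g'(w_0)=-1/r_0=(\gamma_{2+}+\gamma_{2-})/2$. This makes $g'$ a multiple of $e^{\gamma_{2+}(x-w_0)}+e^{\gamma_{2-}(x-w_0)}$ on $[w_0,u_1]$. The condition $g'(u_1)=1-a$ then gives $\lambda$, and $g_0=g(w_0)=2\lambda/r_0$.

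\subsubsection*{Separating Scenarios 1 and 2.}

The function $G'$ is a positive combination of two exponentials, with $G'(0)=a$ and $G''(0)<0$. By convexity, $y\mapsto G'(-y)$ increases strictly from $a$ to $\infty$ on $[0,\infty)$, so $d$ is well defined.

Suppose that $r_1\ge r_0$, which is automatic if $\oc_2\ge c^*$ because $r_1>F^{-1}(\oc_2)$. Then $G'(u_1-u_2)=1-a$, so $u_2-u_1=d$, and the formulas of Scenario 1 follow. If moreover $\oc_2<c^*$, then $d=\ell_3(r_2)-\ell_3(r_1)\le d_0$, and so $p_0\ge1-a$.

Suppose instead that $r_1<r_0$. Then $u_2-w_0=d_0$, and so $p_0=g'(w_0)<1-a$. Setting $(x,R,p)=(w_0,r_0,p_0)$ in \eqref{eq:lower} gives the formulas of Scenario 2. \qed

\subsubsection*{Matching the notation of BDZ.}

This part only serves to justify Remark \ref{rem:bdz}. Under Assumption 3.1 of BDZ, their constants are $N_1=2M\det\Sigma$ and $N_2=2(M+\beta)\det\Sigma$. Their $N_3$, $N_4$, $\gamma_1$, and $\gamma_{n\pm}$ agree with ours, their $\gamma_3$ is $-1/r_2$ in Scenario 3, and
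\[
w_k=\frac{1-\gamma_1}{\eta_k},\qquad\frac{N_2}{N_1}=\nu,\qquad\frac{N_3N_2}{2N_1}=c^*,\qquad\frac{\oc_2(N_2-N_1)}{N_2\beta}=b .
\]
For $(1-a)/\gamma_{3-}<z<0$, let $P_z(y):=(1-a-\gamma_{3-}z)e^{\gamma_{3+}y}+\gamma_{3-}ze^{\gamma_{3-}y}$. They work with
\[
\zeta(z)=\frac1{\gamma_{3+}-\gamma_{3-}}\ln\frac{\gamma_{3-}z\,(\gamma_{4-}-\gamma_{3-})}{(1-a-\gamma_{3-}z)(\gamma_{3+}-\gamma_{4-})}\qquad\text{and}\qquad\psi(z)=P_z(\zeta(z))-a .
\]
The function $\zeta$ decreases from $\infty$ to $-\infty$, and $\zeta(z)$ is the point at which $P_z'=\gamma_{4-}P_z$. So $P_z(\zeta(z)+\cdot)$ is a multiple of $G'$, and $P_z(0)=1-a$ gives
\[
\psi(z)=a\Big[\frac{1-a}{G'(-\zeta(z))}-1\Big].
\]
Thus, $\psi$ has exactly one root $\alpha_{3-}$ with $\zeta\ge0$, and $\zeta(\alpha_{3-})=d$. By Vieta's formulas, their constant $\alpha_0$ satisfies
\[
\alpha_0:=\frac{(1-a)\gamma_{3+}}{\gamma_{3+}-\gamma_{3-}}\Big(\frac{N_3}{2\beta}-\frac1{\gamma_{3+}}-\frac{\oc_2}\beta\Big)=\frac{(1-a)(\gamma_{3+}+1/r_0)}{\gamma_{3-}(\gamma_{3+}-\gamma_{3-})}.
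\]
For $\oc_2<c^*\le\oc_1+\oc_2$, substitution gives $\zeta(\alpha_0)=d_0$. Their condition $\psi(\alpha_0)\le0$ is therefore our condition $p_0\ge1-a$.

In Scenario 1, $g'(u_1+\cdot)=P_{\alpha_{3-}}$ on $[0,d]$. Hence, their $\alpha_{3\pm}$ are the coefficients of $e^{\gamma_{3\pm}(x-u_1)}$ in $g$, and their $\alpha_3$ is $g(u_1)/g'(u_1)$. Their formula for $u_1$ results from solving $g(u_1)=\alpha_3g'(u_1)$ with the second piece of \eqref{eq:pieces}. In Scenarios 2 and 3, their $k_1$ and $k_2$ are the coefficient of $e^{\nu z}$ and the constant term in $\chi$.

\subsection{Proof of Proposition \ref{prop:compare}}

We indicate the set $K$ by a superscript. If $\eta_1=\eta_2$ or $\mu_j=0$, Lemma \ref{lem:static} gives $\hat q^Q=\hat q^S$, and the two constructions coincide. Otherwise, it shows that $\hat q^Q(r)=\hat q^S(r)$ exactly when $r\le r^\sharp$. Since the maximizer is unique, $F^Q=F^S$ on $(0,r^\sharp]$ and $F^Q>F^S$ on $(r^\sharp,\infty)$. Note also that $c^\sharp=F^S(r^\sharp)$.

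If $\oc_1+\oc_2\le c^\sharp$, then $r_2^Q=r_2^S\le r^\sharp$. Formulas \eqref{eq:r}--\eqref{eq:feedback} use $h$ and $\hat q$ only on $(0,r_2]$, so the two solutions agree. If $\oc_1+\oc_2>c^\sharp$, then $r_2^Q<r_2^S$. By \eqref{eq:tail}, $g^Q$ and $g^S$ increase to the same limit, and $g^Q$ approaches it at a strictly faster exponential rate. Hence, $g^Q(x)>g^S(x)$ for all large $x$. \qed

\section{Conclusion}
\label{sec:conc}

With bounded dividend rates, cheap proportional reinsurance, and costless transfers, the two-line problem splits into a static mean--variance problem and one separable equation for the risk tolerance. The dividend thresholds are two values of a single integral. The three scenarios of BDZ merely record the position of $r_0$ relative to $r_1$ and $r_2$, and they play no role in the proof of optimality. For positive weights, the corrected formulas of BDZ describe retentions in a fixed ratio, and they solve the original problem precisely when $\oc_1+\oc_2\le c^\sharp$.

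\appendix

\section{Proof of Lemma \ref{lem:static}}
\label{app:static}

\begin{proof}
The objective in \eqref{eq:h} is strictly concave, so the maximizer is unique and is characterized by the first-order conditions. At $q=s\eta$, the objective equals $2Ms-Ms^2/r$. On $S$, it is therefore largest at $s=r\wedge r_0$, with value $Mr$ if $r\le r_0$.

Now let $K=Q$, and let $\Gamma(r):=r\mu-\Sigma\hat q(r)$ be $r$ times the gradient at the proposed maximizer. Take first $r\le r_0$. If $m_j>0$, then $\Gamma=0$. If $m_j\le0$, then $\Gamma_i=0$, $\hat q_j=0$, and $\Gamma_j=r(1-\rho^2)\sigma_j^2m_j\le0$. In both cases, $r\eta$ is optimal.

For $r\ge r_0$, the value $\hat q_j(r)$ in \eqref{eq:q} maximizes the objective over $q_j\in[0,1]$ when $q_i=1$. In particular, the two formulas for $\hat q$ agree at $r_0$, and it remains to check that $\Gamma_i\ge0$. The function
\[
\Gamma_i(r)=r\mu_i-\sigma_i^2-\rho\sigma_1\sigma_2\,\hat q_j(r),\qquad r\ge r_0,
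\]
is continuous and piecewise affine, and it vanishes at $r_0$. Its slope is either $\mu_i$ or $\mu_i-\rho\sigma_i\mu_j/\sigma_j=(1-\rho^2)\sigma_i^2m_i$. Both are nonnegative, so $\Gamma_i\ge0$.

Finally, let $K$ be either set. For $0<r<s$, using each of $\hat q(r)$ and $\hat q(s)$ as a competitor in the other problem gives
\[
\frac{v(\hat q(r))}{2rs}\le\frac{h(s)-h(r)}{s-r}\le\frac{v(\hat q(s))}{2rs}.
\]
As $\hat q$ is continuous and never zero, $h'(r)=v(\hat q(r))/(2r^2)$ exists and is continuous and positive.
\end{proof}

\end{document}
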